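# Feasible methods for B-stationary points of nonsmooth problems with nonconvex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Under the Mangasarian–Fromovitz condition (MFCQ), the feasible method of Facchinei, Lampariello and Scutari approaches KKT points of nonsmooth nonconvex programs. Such points may admit feasible descent directions. We add a search step, after which every limit point satisfying the MFCQ is proximally stationary, hence B-stationary. A stationarity gap falls below $\eta$ in $O(1/\eta)$ iterations. Suppose the objective and the $m$ constraints are semiconcave, possibly plus weighted $\ell_1$ terms, and the variables lie in a box of $\mathbb R^n$. Then one search needs $\binom{4n+m+2}{m+1}O(\log(1/\eta))$ strongly convex programs in at most $m$ variables, however many smooth pieces the data have. Without the box and the $\ell_1$ terms, a randomized search needs $2^{O(m)}$ programs, up to logarithmic factors. First-order oracle lower bounds show that both exponential factors are necessary, up to $2^{O(m)}$ in the first case and a constant in the exponent in the second.

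**Keywords** Feasible method · B-stationarity · Semiconcave function · Reverse convex programming · Oracle complexity

**Mathematics Subject Classification** 90C26 · 90C30 · 49J52 · 90C60

## 1 Introduction

This paper is concerned with the problem

$$
\underset{x}{\text{minimize}}\ \ U(x)\triangleq F(x)+H(x)\qquad\text{s.t.}\quad x\in\mathcal X\triangleq\{x\in\mathcal K: g_j(x)\le0,\ j=1,\dots,m\},\tag{P}
$$

where $\mathcal K\subseteq\mathbb R^n$ is closed and convex. On an open convex set $O\supseteq\mathcal K$, the functions $H$ and $g_j$ are locally Lipschitz and $\nabla F$ is Lipschitz with constant $L_F>0$. Throughout, $\mathcal X\neq\emptyset$ and $U$ is coercive on $\mathcal X$, with minimum value $U_*$. We look for a method such that: (i) all iterates are feasible, (ii) limit points are B-stationary, that is, admit no feasible descent direction, and (iii) the work per iteration does not grow with the number of smooth pieces of the data.

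Properties (i) and (iii) are typical of inner convex approximation, which goes back to Marks and Wright [15]. Facchinei, Lampariello and Scutari [6] extended it to nonregular functions and inexact subproblems. Their Theorem 1 states that limit points satisfying the MFCQ are KKT points in the sense of limiting subgradients. With diminishing step-sizes it covers only one limit point. Convergence of the whole sequence under Kurdyka–Łojasiewicz (KL) assumptions is known for related schemes [3, 23, 24]. In particular, Liu and Pan [13] treat semiconcave objectives and constraints under a condition weaker than the MFCQ. For nonregular data these results do not give (ii). For example, take $F(x)=x^2$, $H(x)=\min\{0,2x\}$ and $m=0$. If $F$ is kept, $H$ is linearized and the step-size is $1/2$, the method of [6] converges from any $x^0>0$ to the KKT point $0$. The only B-stationary point is $-1$.

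Property (ii) was obtained by Pang, Razaviyayn and Alvarado [19], and later in [14], for difference-of-convex programs whose subtracted terms are finite maxima of smooth functions. The method of [19] solves one subproblem for each combination of nearly active pieces, or draws one combination at random. The number of combinations can be exponential in $n$ even when $m=0$, and a term such as the Euclidean norm has no such representation. Beck and Hallak [2] avoid this enumeration for a smooth-minus-convex objective over a polytope. The recent papers [7, 8, 9, 12] also focus on a nonsmooth objective over a convex set. In particular, Greenstein and Hallak [8] append a random exploration step to a base method, a design that we follow. We know of no earlier method with (i)–(iii) under nonsmooth nonconvex constraints.

Our contributions are: (a) a framework whose limit points are proximally stationary wherever the MFCQ holds, with an iteration bound and with fewer conditions on the approximations than in [6] (Theorem 1); (b) an implementation with property (iii) for polyhedral $\mathcal K$ and semiconcave data with $\ell_1$ terms (Theorem 2, the core of the paper); (c) oracle lower bounds showing that its exponential dependence on $m$ is unavoidable (Theorem 3); (d) a parallel version for block-structured problems of the same class (Proposition 3); (e) a proof that the *unmodified* method of [6], under its original assumptions, has only KKT limit points wherever the MFCQ holds, also with diminishing step-sizes (Theorem 1(a)).

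Two restrictions should be kept in mind. The search evaluates the data at points of $\mathcal K$ that may be infeasible, although it never moves to them. Moreover, for general convex nonsmooth terms or nonpolyhedral $\mathcal K$, Theorem 1 holds, but the only search we offer is a grid search.

Section 2 collects background material, Sect. 3 introduces the method, and Sect. 4 analyzes its convergence. Section 5 implements the search, and Sect. 6 proves the lower bounds.

## 2 Background material

We write $\mathbb B(x,r)$ for the closed Euclidean ball, $\iota_C$ for the indicator function of $C$, and $t_\pm=\max\{\pm t,0\}$.

### 2.1 Subgradients and semiconcave functions

The symbols $\partial$ and $N_C$ denote the limiting subdifferential and normal cone. We use Fermat's rule and the following facts [16, Chaps. 1–3]. If $h$ is locally Lipschitz and $f$ is lower semicontinuous, then $\partial(h+f)\subseteq\partial h+\partial f$. If $C$ is closed, the graph of $\partial(h+\iota_C)$ is closed. Every subgradient of $\max_jg_j$ is a convex combination of subgradients of the active $g_j$.

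A function $s$ is *$L$-semiconcave* if $s-\frac L2\|\cdot\|^2$ is concave on $O$. At each $u\in O$ it has a nonempty compact set of *supergradients* $\xi$, which satisfy

$$
s(z)\le s(u)+\xi^T(z-u)+\tfrac L2\|z-u\|^2\qquad\forall z\in O.\tag{1}
$$

The directional derivative $s'(u;d)$ is the minimum of $\xi^Td$ over this set.

### 2.2 Optimality conditions and constraint qualifications

A point $\bar x\in\mathcal X$ is a *Fritz John point* if, for some nonzero $\lambda\in\mathbb R^{m+1}_+$,

$$
0\in\lambda_0\partial U(\bar x)+\sum_{j=1}^m\lambda_j\partial g_j(\bar x)+N_{\mathcal K}(\bar x),\qquad\lambda_jg_j(\bar x)=0\quad\forall j.\tag{2}
$$

It is a *KKT point* if one can take $\lambda_0=1$. The *MFCQ* holds at $\bar x$ if (2) has no such solution with $\lambda_0=0$. The point $\bar x$ is *B-stationary* if

$$
\liminf_{\mathcal X\ni z\to\bar x,\ z\ne\bar x}\frac{U(z)-U(\bar x)}{\|z-\bar x\|}\ge0 .
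$$

For directionally differentiable $U$, this means $U'(\bar x;d)\ge0$ for every $d$ tangent to $\mathcal X$ at $\bar x$. The point is *proximally stationary* if, for some $C$, we have $U(z)\ge U(\bar x)-C\|z-\bar x\|^2$ for all $z\in\mathcal X$ near $\bar x$.

Proximal stationarity implies B-stationarity, which implies $0\in\partial U(\bar x)+N_{\mathcal X}(\bar x)$. Under the MFCQ, this inclusion implies the KKT conditions [6, Sect. 2.3].

## 3 Outline of the method

For $y\in\mathcal X$, let $\tilde F(\cdot;y)$, $\tilde H(\cdot;y)$ and $\tilde g_j(\cdot;y)$ be finite convex functions on $O$, to be specified in Sect. 4.1. Put $\tilde U=\tilde F+\tilde H$ and

$$
\tilde{\mathcal X}(y)\triangleq\{x\in\mathcal K:\tilde g_j(x;y)\le0\ \forall j\},\qquad \hat x(y)\triangleq\operatorname*{argmin}_{x\in\tilde{\mathcal X}(y)}\tilde U(x;y).
$$

The search is based on the improvement function of the method of centers [11],

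$$
\Psi_x(z)\triangleq\max\{U(z)-U(x),\,g_1(z),\dots,g_m(z)\}.
$$

Fix $\rho,\bar r,\beta>0$. The *gap* at $x\in\mathcal X$ is

$$
\omega(x)\triangleq\max\{-\Psi_x(u)-\rho\|u-x\|^2:\ u\in\mathcal K\cap\mathbb B(x,\bar r)\}\ \ge0 .
$$

Since $\mathcal K$ is convex, the supremum over the open ball has the same value. Hence $\omega$ is lower semicontinuous on $\mathcal X$. A *search at $x$ with tolerance $\eta$* returns $z\in\mathcal K$ such that

$$
\Psi_x(z)+\beta\|z-x\|^2\le\min\{0,\ \eta-\omega(x)\}.\tag{3}
$$

Any such $z$ satisfies

$$
z\in\mathcal X,\qquad U(z)\le U(x)-\beta\|z-x\|^2-(\omega(x)-\eta)_+ .\tag{4}
$$

**Algorithmic Framework (AF) 2**

*Data:* $x^0\in\mathcal X$, $\varepsilon^\nu\ge0$, $\eta^\nu>0$. For $\nu=0,1,\dots$:

- (S.1) Obtain $z^\nu$ by a search at $x^\nu$ with tolerance $\eta^\nu$.
- (S.2) Find $v^\nu\in\tilde{\mathcal X}(z^\nu)$ with $\|v^\nu-\hat x(z^\nu)\|\le\varepsilon^\nu$.
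- (S.3) Set $x^{\nu+1}=z^\nu+\gamma^\nu(v^\nu-z^\nu)$ with $\gamma^\nu\in(0,1]$.

Replacing (S.1) by $z^\nu=x^\nu$ gives AF 1, the method of [6]. The next two results explain what a small gap means. The first is a standard consequence of the MFCQ.

**Lemma 1** *If the MFCQ holds at $\bar x$, there are $\Lambda,\delta>0$ with the following property. For all $z\in\mathcal X\cap\mathbb B(\bar x,\delta)$ and $t\in[0,\delta]$, some $z'\in\mathcal K$ satisfies $\|z'-z\|\le\Lambda t$ and $g_j(z')\le-t$ for all $j$.*

*Proof* Let $G=\max_jg_j$. If $m=0$ or $G(\bar x)<0$, take $z'=z$. Otherwise, the rules of Sect. 2.1 and the MFCQ give $0\notin\partial(G+\iota_{\mathcal K})(\bar x)$. Hence, for some $\sigma>0$, all subgradients of $G+\iota_{\mathcal K}$ at points near $\bar x$ have norm greater than $\sigma$.

Let $z'$ minimize $(G+t)_++\sigma\|\cdot-z\|$ over $\mathcal K$. Comparison with $z$ gives $\|z'-z\|\le t/\sigma$. If $G(z')>-t$, Fermat's rule yields a subgradient of $G+\iota_{\mathcal K}$ at $z'$ of norm at most $\sigma$. This is impossible for small $\delta$. ∎

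**Proposition 1** *If the MFCQ holds at $\bar x$, there are $C,\delta>0$ such that*

$$
U(z)\ge U(x)-C\big(\omega(x)+\|z-x\|^2\big)\tag{5}
$$

*for all $x,z\in\mathcal X\cap\mathbb B(\bar x,\delta)$ with $\omega(x)\le\delta$. In particular, if $\omega(\bar x)=0$, then $\bar x$ is proximally stationary.*

*Proof* Put $t=2\omega(x)+4\rho\|z-x\|^2$. We may assume $t>0$. For small $\delta$, Lemma 1 provides $z'$, and we have $\|z'-x\|\le\bar r$ and $4\rho\Lambda^2t<1$. Therefore

$$
\Psi_x(z')\ge-\omega(x)-2\rho\|z-x\|^2-2\rho\Lambda^2t^2>-t .
$$

Since every $g_j(z')\le-t$, this forces $U(z')>U(x)-t$. With $\ell$ a local Lipschitz constant of $U$, we get $U(z)\ge U(x)-(1+\ell\Lambda)t$. ∎

Three questions remain: whether the gap tends to zero, how to satisfy (3) efficiently, and whether one could do better. They are answered in Sects. 4, 5 and 6, respectively.

## 4 The method in detail

### 4.1 Assumptions

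We split Assumptions F, H and G of [6] into two groups.

**Assumption A** For every $y\in\mathcal X$:

- (A1) $\tilde F(\cdot;y)$ is differentiable and strongly convex with modulus $c>0$ independent of $y$, and $\nabla_1\tilde F(y;y)=\nabla F(y)$.
- (A2) $\tilde H(\cdot;y)\ge H$ on $\mathcal X$ and $\tilde g_j(\cdot;y)\ge g_j$ on $\mathcal K$, with equalities at $y$.

In [6] the inequality for $\tilde g_j$ is written on $\mathcal X$, but it is used on $\mathcal K$ to obtain $y\in\tilde{\mathcal X}(y)\subseteq\mathcal X$.

**Assumption C** The map $\nabla_1\tilde F$ is continuous. Moreover, for $h\in\{H,g_1,\dots,g_m\}$, at each $(y,y)$ and relative to $\mathcal X\times\mathcal X$, the map $\partial_1\tilde h$ is locally bounded and its outer limit is contained in $\partial h(y)$. Each $\tilde g_j$ is continuous there, relative to the same set.

Assumption C will be needed only for AF 1. It can fail for the natural approximation of a difference of two nonsmooth convex functions.

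We consider two step-size rules.

- **(R1)** $\sum_\nu\gamma^\nu=\infty$, $\limsup_\nu\gamma^\nu<2c/L_F$, and $\sum_\nu\gamma^\nu\varepsilon^\nu\big(\varepsilon^\nu+\|\nabla F(z^\nu)+\xi^\nu\|\big)<\infty$ for some $\xi^\nu\in\partial_1\tilde H(v^\nu;z^\nu)$.
- **(R2)** $\varepsilon^\nu\to0$, $\tilde U(v^\nu;z^\nu)\le\tilde U(z^\nu;z^\nu)$, and $\gamma^\nu$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $U(x^{\nu+1})\le U(z^\nu)+\alpha\gamma^\nu D^\nu$. Here $\alpha\in(0,1)$ and $D^\nu\triangleq\nabla F(z^\nu)^T(v^\nu-z^\nu)+\tilde H(v^\nu;z^\nu)-H(z^\nu)$.

Rule (R1) contains the fixed and diminishing rules of [6, Proposition 3], and (R2) is its Armijo rule.

### 4.2 Main convergence result

Put $\Delta^\nu=\hat x(z^\nu)-z^\nu$. We first record the descent estimates, following [6, Proposition 3].

**Lemma 2** *Under Assumption A, the iterates of AF 1 and AF 2 are feasible. Under (R1), there are $c_1>0$ and summable $T^\nu\ge0$ with*

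$$
U(x^{\nu+1})\le U(z^\nu)-c_1\gamma^\nu\|\Delta^\nu\|^2+T^\nu .\tag{6}
$$

*Under (R2), $\inf_\nu\gamma^\nu>0$ and*

$$
U(x^{\nu+1})\le U(z^\nu)-\tfrac{\alpha c}2\gamma^\nu\|v^\nu-z^\nu\|^2 .\tag{7}
$$

*Proof* Feasibility follows from (4) and $[z^\nu,v^\nu]\subseteq\tilde{\mathcal X}(z^\nu)\subseteq\mathcal X$. We drop the index $\nu$. The descent lemma, (A2) and the convexity of $\tilde H(\cdot;z)$ give, for $\gamma\in(0,1]$,

$$
U(z+\gamma(v-z))\le U(z)+\gamma D+\tfrac12L_F\gamma^2\|v-z\|^2 .\tag{8}
$$

The optimality of $\hat x(z)$ and (A1) give $\nabla F(z)^T\Delta+\tilde H(\hat x(z);z)-H(z)\le-c\|\Delta\|^2$. Hence $D\le-c\|\Delta\|^2+\varepsilon\|\nabla F(z)+\xi\|$.

Under (R1), choose $\theta>0$ with $(1+\theta)L_F\limsup_\nu\gamma^\nu<2c$, and use $\|v-z\|^2\le(1+\theta)\|\Delta\|^2+(1+1/\theta)\varepsilon^2$ in (8). This proves (6) for large $\nu$. The remaining indices are absorbed in $T^\nu$.

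Under (R2), (A1) gives $D\le-\frac c2\|v-z\|^2$. By (8), the Armijo test holds whenever $\gamma\le(1-\alpha)c/L_F$, and (7) follows. ∎

Thus $T\triangleq\sum_\nu\big(U(x^{\nu+1})-U(z^\nu)\big)_+$ is finite. It is zero under (R2), and also when $\varepsilon^\nu=0$ and $\gamma^\nu\le2c/L_F$ for all $\nu$.

**Theorem 1** *Let Assumption A hold and use rule (R1) or (R2). The sequences generated by AF 1 and AF 2 are feasible and bounded. Moreover:*

*(a) For AF 1 under Assumption C, every limit point is a Fritz John point, and is a KKT point if it satisfies the MFCQ.*

*(b) For AF 2 with $\eta^\nu\to0$, we have $\omega(x^\nu)\to0$. Every limit point satisfying the MFCQ is proximally stationary, hence B-stationary.*

*(c) For AF 2 with $\eta^\nu\equiv\eta$, the test $U(x^\nu)-U(z^\nu)<\eta$ is met for some $\nu\le(U(x^0)-U_*+T)/\eta$. Whenever it is met, $\omega(x^\nu)<2\eta$.*

*Proof* By (4) and the definition of $T$, all iterates satisfy $U(x^\nu)\le U(x^0)+T$. So they are bounded, and

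$$
\sum_\nu\big(U(x^\nu)-U(z^\nu)\big)\le U(x^0)-U_*+T,\tag{9}
$$

where all terms are nonnegative. Together with (4), this proves (c). It also gives $\sum_\nu(\omega(x^\nu)-\eta^\nu)_+<\infty$. In case (b), therefore, $\omega(x^\nu)\to0$. By lower semicontinuity $\omega$ vanishes at every limit point, and Proposition 1 applies.

For (a), let $\bar x$ be a limit point. We claim that there are $y^i\in\mathcal X$ with $y^i\to\bar x$ and $\hat x(y^i)-y^i\to0$. Under (R2), this follows from (7) and $\varepsilon^\nu\to0$.

Under (R1) we use a classical capture argument. By (6), $\sum_\nu\gamma^\nu\|\Delta^\nu\|^2<\infty$. If the claim fails, then for some $\delta>0$ we have $\|\hat x(y)-y\|\ge\delta$ on $\mathcal X\cap\mathbb B(\bar x,2\delta)$. For $x^\nu$ in this ball,

$$
\|x^{\nu+1}-x^\nu\|\le\gamma^\nu(\|\Delta^\nu\|+\varepsilon^\nu)\le\gamma^\nu\big(2\|\Delta^\nu\|^2+(\varepsilon^\nu)^2\big)/\delta .
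$$

The right-hand side is summable over all $\nu$. Choose $\nu_1$ such that its tail from $\nu_1$ is below $\delta$ and $x^{\nu_1}\in\mathbb B(\bar x,\delta)$. By induction, all later iterates stay in $\mathbb B(\bar x,2\delta)$. Then $\delta^2\sum_{\nu\ge\nu_1}\gamma^\nu<\infty$, a contradiction.

Finally, $\hat x(y^i)$ satisfies the Fritz John conditions of its convex subproblem, with multipliers in the unit simplex. Assumption C and the closed graph of $N_{\mathcal K}$ allow us to pass to the limit along a subsequence. This gives (2), and the MFCQ excludes $\lambda_0=0$. ∎

Part (a) requires neither the Hölder continuity of $\hat x$ nor the additional assumptions of [6, Sect. 4.3]. The example in Sect. 1 shows that (b) is false for AF 1.

### 4.3 From limit points to the whole sequence

The function $U+\iota_{\mathcal X}$ has the *KL property* at $\bar x$ if there is a continuous concave function $\varphi$ on some $[0,\bar t)$, with $\varphi(0)=0$ and continuous derivative $\varphi'>0$ on $(0,\bar t)$, such that

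$$
\varphi'(U(u)-U(\bar x))\operatorname{dist}\big(0,\partial(U+\iota_{\mathcal X})(u)\big)\ge1
$$

for all $u\in\mathcal X$ near $\bar x$ with $0<U(u)-U(\bar x)<\bar t$. This holds for semialgebraic data [1]. We combine the argument of [1] with a comparison to a nearby proximal point, as in [5].

**Proposition 2** *Let Assumption A hold and run AF 2 with (R2) and $\sum_\nu\sqrt{\eta^\nu}<\infty$. If the MFCQ and the KL property hold at one limit point $\bar x$, then $\{x^\nu\}$ has finite length and converges to the proximally stationary point $\bar x$.*

*Proof* Put $t_\nu=U(x^\nu)-U(\bar x)\downarrow0$ and $d_\nu=t_\nu-t_{\nu+1}$. By (4) and (7), $\|x^{\nu+1}-x^\nu\|\le C_1\sqrt{d_\nu}$ for some $C_1$, and $\omega(x^\nu)\le d_\nu+\eta^\nu$. We show that, for large $\nu$ and $x^\nu$ near $\bar x$,

$$
\sqrt{d_\nu}\le\sqrt{\eta^\nu}+\chi(t_\nu)-\chi(t_{\nu+1}),\qquad\chi(t)\triangleq C_2\big(\sqrt t+\varphi(t/2)\big),\tag{10}
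$$

for a constant $C_2$. We may assume $d_\nu>\eta^\nu$, so that $\omega(x^\nu)\le2d_\nu$. Take $C$ and $\delta$ from Proposition 1.

If $8Cd_\nu>t_\nu$, then $\sqrt{d_\nu}\le d_\nu\sqrt{8C/t_\nu}\le2\sqrt{8C}\,(\sqrt{t_\nu}-\sqrt{t_{\nu+1}})$.

Otherwise, let $u$ minimize $U+2C\|\cdot-x^\nu\|^2$ over $\mathcal X\cap\mathbb B(\bar x,\delta)$. By (5), $\|u-x^\nu\|^2\le2d_\nu$ and $t_\nu/2\le t_\nu-4Cd_\nu\le U(u)-U(\bar x)\le t_\nu$. So $u$ is interior to the ball, and $U+\iota_{\mathcal X}$ has a subgradient at $u$ of norm at most $4C\sqrt{2d_\nu}$. The KL property and concavity give

$$
\sqrt{d_\nu}\le4\sqrt2\,C\,d_\nu\,\varphi'(t_\nu/2)\le8\sqrt2\,C\big(\varphi(t_\nu/2)-\varphi(t_{\nu+1}/2)\big).
$$

This proves (10). Now choose a large $\nu_1$ for which $\|x^{\nu_1}-\bar x\|+C_1\big(\chi(t_{\nu_1})+\sum_{\nu\ge\nu_1}\sqrt{\eta^\nu}\big)$ is small. By induction, (10) holds for all $\nu\ge\nu_1$, and summing it gives finite length. ∎

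## 5 Searches and parallel implementation

### 5.1 Reduction to fixed radii

**Lemma 3** *Let $r_i=2^{-i}\bar r$, and let $I$ be the least $i\ge0$ with $\rho r_i^2\le4\eta$. Suppose that, for each $r\in\{r_0,\dots,r_I\}$, a point $z_r\in\mathcal K$ satisfies*

$$
\Psi_x(z_r)+\beta\|z_r-x\|^2\le\min_{\mathcal K\cap\mathbb B(x,r)}\Psi_x+\rho r^2/4 .\tag{11}
$$

*Then the point among $x,z_{r_0},\dots,z_{r_I}$ that minimizes $\Psi_x+\beta\|\cdot-x\|^2$ satisfies (3). In fact, (11) is needed for only one radius, determined by $x$ and $\eta$.*

*Proof* The candidate $x$ has value $0$. Let $u$ attain $\omega(x)$, and take the largest $i\le I$ with $r_i\ge\|u-x\|$. Then $\rho r_i^2/4\le\rho\|u-x\|^2$ if $i<I$, and $\rho r_i^2/4\le\eta$ if $i=I$. In both cases the right-hand side of (11) is at most $\eta-\omega(x)$. ∎

The number of radii is at most $J(\eta)\triangleq1+\big(\log_4(\rho\bar r^2/\eta)\big)_+$.

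If $\beta\le\rho/8$ and $\Psi_x$ is $\ell$-Lipschitz on $\mathcal K\cap\mathbb B(x,\bar r)$, the best point of a net of $\mathcal K\cap\mathbb B(x,r)$ with mesh $\rho r^2/(8\ell)$ satisfies (11). So AF 2 can be implemented for every problem (P). This takes on the order of $\eta^{-n/2}$ evaluations, which we now avoid.

### 5.2 Semiconcave data

**Assumption S** The set $\mathcal K$ is a polyhedron. Each of $U,g_1,\dots,g_m$ is the maximum of finitely many functions of the form

$$
s(x)+\sum_{l=1}^nw_l|x_l|,\qquad s\ \ L\text{-semiconcave},\quad w\ge0,
$$

where $L>0$ is known. We denote by $k$ the total number of these functions.

Thus $k=m+1$ if no maxima are needed. A single function $s$ may be any concave function, any finite-valued infimum of functions with $L$-Lipschitz gradients, or a sum of such terms after adjusting $L$. Examples covered include disjunctive constraints, $\|x\|_1-\|x\|_2$, and $\|x\|_1$ minus the sum of its largest terms. The pieces of $s$ are not counted in $k$. Approximations satisfying Assumption A always exist: take $F=0$ and $\tilde F=\frac c2\|x-y\|^2$, and replace each $s$ by its majorant (1) at $y$.

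**Theorem 2** *Let Assumption S hold and set $\beta=L$. For suitable $\rho$ and $\bar r$, independent of $x$ and $\eta$, a search can be carried out by approximately solving at most $M\,J(\eta)$ strongly convex programs over simplices of dimension at most $k-1$, where:*

*(i) $M=\binom{N+k}{k}$, with $N$ depending only on $\mathcal K$.*

*(ii) If $\mathcal K$ is a box, possibly unbounded, one can take $N=4n+1$ and $\rho=O(n^3L)$. Without $\ell_1$ terms one can take $N=2n+1$.*

*(iii) If $\mathcal K=\mathbb R^n$ and there are no $\ell_1$ terms, a randomized search has $M=2^{3k+4}\lceil\log_2(1/\delta)\rceil$, with $\rho=32n(k+2)L$ and any $\bar r$. For $\delta\in(0,1)$, it satisfies (3) with probability at least $1-\delta$, and the left-hand side of (3) is always nonpositive.*

The proof needs a lemma that turns a nonconvex minimax problem into convex problems. Reversing active constraints is an idea of Ueing [21] from reverse convex programming; see also [10]. The equality $|W|=|S|$ mirrors the Shapley–Snow kernels of matrix games [20].

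**Lemma 4** *Let $V$ be finite, and let $\phi_1,\dots,\phi_k$ be finite and strictly concave on an open convex set containing $\operatorname{co}V$. Every minimizer $z^*$ of $\max_i\phi_i$ over $\operatorname{co}V$ is the unique solution of*

$$
\underset{z\in\operatorname{co}W}{\text{maximize}}\ \ \min_{i\in S}\phi_i(z)\tag{12}
$$

*for some affinely independent $W\subseteq V$ and some $S\subseteq\{1,\dots,k\}$ with $|W|=|S|$.*

*Proof* Choose a minimal $W\subseteq V$ with $z^*\in\operatorname{co}W$. Then $W$ is affinely independent and $z^*$ lies in the relative interior of $\operatorname{co}W$. If $|W|=1$ the claim is trivial, so let $|W|\ge2$.

Let $E$ be the subspace parallel to $\operatorname{co}W$, so $\dim E=|W|-1$. Put $t^*=\max_i\phi_i(z^*)$ and $A=\{i:\phi_i(z^*)=t^*\}$. For $i\in A$, let $\xi_i$ be the projection onto $E$ of a supergradient of $\phi_i$ at $z^*$. Strict concavity gives

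$$
\phi_i(z)<t^*+\xi_i^T(z-z^*)\qquad\forall z\in\operatorname{co}W\setminus\{z^*\},\ i\in A.\tag{13}
$$

No nonzero $d\in E$ has $\xi_i^Td\le0$ for all $i\in A$. Otherwise, by (13) and continuity, a short step along $d$ would reduce $\max_i\phi_i$. Hence $0$ is interior, relative to $E$, to $\operatorname{co}\{\xi_i:i\in A\}$. In particular, $|A|\ge|W|$.

By Carathéodory's theorem, $0=\sum_i\pi_i\xi_i$ is a convex combination using at most $|W|$ indices of $A$. Complete these to $S\subseteq A$ with $|S|=|W|$. By (13), every $z\in\operatorname{co}W\setminus\{z^*\}$ satisfies

$$
\min_{i\in S}\phi_i(z)\le\sum_i\pi_i\phi_i(z)<t^*=\min_{i\in S}\phi_i(z^*).\qquad∎
$$

*Proof of Theorem 2* Write $\Psi_x=\max_{i\le k}f_i$, where the $f_i$ are the functions in Assumption S, with $U(x)$ subtracted from those that belong to $U$. By Lemma 3 it suffices to achieve (11). Except in Step 4, there are no $\ell_1$ terms.

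*Step 1: searching a polytope.* Let $V\subseteq\mathcal K\cap\mathbb B(x,\kappa r)$ have at most $N$ points, and let $\ell>0$ be a Lipschitz constant of all $f_i$ on $\operatorname{co}V$. The functions $\phi_i=f_i-L\|\cdot-x\|^2$ are $L$-strongly concave. There are at most

$$
\sum_{j\ge1}\binom Nj\binom kj<\binom{N+k}k
$$

problems (12). For each, compute a point of $\operatorname{co}W$ within distance $L\kappa^2r^2/\ell$ of its solution. Let $z_r$ minimize $\Psi_x+L\|\cdot-x\|^2$ among these points.

On $\operatorname{co}V$ we have $\Psi_x-L\kappa^2r^2\le\max_i\phi_i\le\Psi_x$. So the point $z^*$ of Lemma 4 satisfies $\Psi_x(z^*)\le\min_{\operatorname{co}V}\Psi_x+L\kappa^2r^2$. The inexactness and the quadratic term each add at most $L\kappa^2r^2$. Hence

$$
\Psi_x(z_r)+L\|z_r-x\|^2\le\min_{\operatorname{co}V}\Psi_x+3L\kappa^2r^2 .\tag{14}
$$

If $\operatorname{co}V\supseteq\mathcal K\cap\mathbb B(x,r)$, this is (11) with $\rho=12L\kappa^2$.

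*Step 2: polyhedra.* Let $V$ be the vertex set of $\mathcal K\cap(x+[-r,r]^n)$, so that $\kappa=\sqrt n$. If $\mathcal K$ is given by $m'$ inequalities, then $|V|\le\binom{m'+2n}n$.

*Step 3: boxes.* Discard fixed coordinates, and choose $\bar r$ so that every side has length at least $6n^{3/2}\bar r$. Put $R=2\sqrt n\,r$. Call coordinate $l$ *near* if $x_l$ is within $R$ of one of its bounds. In that case let $b_l$ be such a bound and let $\sigma_l=\pm1$ point into the box. For the other, *far*, coordinates put $b_l=x_l$. Define

$$
V=\{b\}\cup\{b+3nR\,\sigma_le_l:\ l\text{ near}\}\cup\{b\pm Re_l:\ l\text{ far}\}.
$$

Then $V\subseteq\mathcal K$ and $|V|\le2n+1$. All points of $V$ are within $\sqrt nR+3nR\le8n^{3/2}r$ of $x$.

If $u\in\mathcal K\cap\mathbb B(x,r)$, then $\sigma_l(u_l-b_l)\ge0$ for near $l$, and

$$
\sum_{l\text{ near}}\frac{|u_l-b_l|}{3nR}+\sum_{l\text{ far}}\frac{|u_l-b_l|}{R}\le\frac{R+r}{3R}+\frac{\sqrt n\,r}{R}\le1 .
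$$

So $u\in\operatorname{co}V$, and Step 1 applies with $\kappa=8n^{3/2}$.

*Step 4: $\ell_1$ terms.* For $y=(y',y'')\in\mathbb R^{2n}$ let $Py=y'-y''$, and for $u\in\mathbb R^n$ let $u^\sharp=(u_+,u_-)$. Put $\mathcal K^\sharp=\{y\ge0:Py\in\mathcal K\}$. If $\mathcal K$ is a box, let $\mathcal K^\sharp$ instead be the product of the ranges of $(u_l)_+$ and $(u_l)_-$ over $\mathcal K$. This is again a box. In both cases $P\mathcal K^\sharp\subseteq\mathcal K$, and $u^\sharp\in\mathcal K^\sharp$ for $u\in\mathcal K$.

Replace each $f_i=s+\sum_lw_l|x_l|$ by $f_i^\sharp(y)=s(Py)+\sum_lw_l(y'_l+y''_l)$, which is $2L$-semiconcave. For $y\in\mathcal K^\sharp$ and $u\in\mathcal K$,

$$
f_i(Py)\le f_i^\sharp(y),\qquad f_i^\sharp(u^\sharp)=f_i(u),\qquad\|u^\sharp-x^\sharp\|\le\|u-x\|,\qquad\|Py-x\|^2\le2\|y-x^\sharp\|^2 .
$$

Apply Steps 1–3 at $x^\sharp$, with $2L$ in place of $L$, and call the result $y$. By these four relations, $z_r=Py$ satisfies (11) with $\beta=L$. This completes (i) and (ii).

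*Step 5: a random subspace.* We use a Gaussian embedding in the spirit of [22]. The $f_i$ need not have low effective dimension, but their $k$ majorants at one point do, up to the quadratic term.

Let $u$ minimize $\Psi_x$ on $\mathbb B(x,r)$, put $d=u-x$, and pick supergradients $\xi_i$ of $f_i$ at $u$. Let $Q$ have $k'$ orthonormal rows, $1\le k'\le k$, whose span contains all $\xi_i$. These objects are used only in the analysis.

Draw an $n\times(k+2)$ standard Gaussian matrix $\Gamma$. Then $Z=Q\Gamma$ is standard Gaussian and independent of $(\mathrm I-Q^TQ)\Gamma$. The inverse Wishart mean is $\mathbb E(ZZ^T)^{-1}=\mathrm I/(k+1-k')$ [17, Sect. 3.2]. Hence $y=Z^T(ZZ^T)^{-1}Qd$ satisfies $Q\Gamma y=Qd$ and $\mathbb E\|y\|^2\le r^2$. By independence,

$$
\mathbb E\|\Gamma y\|^2=\|Qd\|^2+(n-k')\,\mathbb E\|y\|^2\le nr^2 .
$$

With probability at least $1/2$, therefore, $z'=x+\Gamma y$ lies within $\sqrt{2n}\,r$ of $x$. Then $\|z'-u\|^2\le8nr^2$. Since $\xi_i^T(z'-u)=0$ for all $i$, (1) gives $\Psi_x(z')\le\Psi_x(u)+4nLr^2$.

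Put $\kappa^2=2n(k+2)\ge4n$. Let $V$ consist of the points $x\pm\kappa r\,e$, where $e$ runs over an orthonormal basis of the range of $\Gamma$. On the above event, $z'\in\operatorname{co}V$. So (14) gives (11) with $\rho=16L\kappa^2$. Here $N=2k+4$, and $\binom{3k+4}k\le2^{3k+4}$.

Repeat independently $\lceil\log_2(1/\delta)\rceil$ times at each radius and keep the best point. Since Lemma 3 needs only one radius, (iii) follows. ∎

*Remark 1* In case (iii), use summable failure probabilities $\delta^\nu$. By the Borel–Cantelli lemma, almost surely only finitely many searches fail. A failed search still satisfies (3) with tolerance $\omega(x^\nu)$. Hence Theorem 1(b) and Proposition 2 hold almost surely.

*Remark 2* The programs (12) require only values and supergradients. On a convex body of dimension $j$, the center-of-gravity method reduces the error to $(1-1/e)^{t/j}$ times the range of the objective in $t$ calls [4, Theorem 2.1]. By strong concavity, the accuracy in Step 1 thus takes $O\big(k\log(2+\ell/(L\kappa r))\big)$ calls. For fixed data and deterministic searches, Theorem 1(c) then yields gap below $2\eta$ with $O(\eta^{-1}\log^2(1/\eta))$ calls in all searches combined.

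### 5.3 Parallel implementations

The programs (12) are independent and can be solved in parallel. Block structure allows a further saving.

Let $x=(x_1,\dots,x_p)$ and $\mathcal K=\mathcal K_1\times\dots\times\mathcal K_p$. Call a constraint *local* if it depends on a single block, and *coupling* otherwise. Let $k_0$ count the functions in Assumption S that belong to $U$ or to coupling constraints.

For a nonempty set $B$ of at most $k_0$ blocks, freeze the other blocks at their current values and omit their local constraints. Denote the gap of this restricted problem by $\omega_B$. There are at most $p^{k_0}$ such problems, and each satisfies Assumption S.

**Proposition 3** *Let Assumptions A and S hold, with (R1) or (R2) and $\eta^\nu\to0$. Replace (S.1) by searches satisfying (3) in all restricted problems, keeping the result with the least value of $U$. Then every limit point satisfying the MFCQ is B-stationary.*

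*Proof* Each restricted search returns a point of $\mathcal X$. As in the proof of Theorem 1, $\omega_B(\bar x)=0$ for every $B$ and every limit point $\bar x$. Suppose that $\bar x$ satisfies the MFCQ but is not B-stationary. Then there are $\theta>0$ and $u^l\in\mathcal X$ with $t_l=\|u^l-\bar x\|\downarrow0$ and $U(u^l)\le U(\bar x)-\theta t_l$.

Apply Lemma 1 to $u^l$ with $t=\theta't_l$, where $\theta'>0$ is small. This gives points $\tilde u^l\in\mathcal K$ with $\Psi_{\bar x}(\tilde u^l)\le-\theta't_l$ and $\|\tilde u^l-\bar x\|=O(t_l)$. Write $\Psi_{\bar x}=\max_if_i$. A limit point $d$ of $(\tilde u^l-\bar x)/t_l$ is tangent to $\mathcal K$, and $f_i'(\bar x;d)<0$ whenever $f_i(\bar x)=0$.

Consider the active $f_i$ that belong to $U$ or to coupling constraints. For each, choose a supergradient of its semiconcave part that attains the directional derivative along $d$. Since the $\ell_1$ part is separable, we obtain positively homogeneous functions $\lambda_{ib}$ with

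$$
f_i'(\bar x;e)\le\sum_{b=1}^p\lambda_{ib}(e_b)\quad\forall e,\qquad\text{with equality at }e=d .
$$

The vector $\sum_b(\lambda_{ib}(d_b))_i$ has at most $k_0$ entries, all negative. By the conic Carathéodory theorem, it equals $\sum_{b\in B}\tau_b(\lambda_{ib}(d_b))_i$ for some $B$ with $1\le|B|\le k_0$ and some $\tau_b>0$.

Put $e_b=\tau_bd_b$ for $b\in B$ and $e_b=0$ otherwise. Since $\mathcal K$ is a polyhedral product, $e$ is a feasible direction for $\mathcal K$. Every active function of the restricted problem has a negative derivative along $e$; for local constraints this follows from homogeneity. Hence $\omega_B(\bar x)>0$, a contradiction. ∎

If $U$ is a single function as in Assumption S and there are no coupling constraints, then $k_0=1$. In that case $p$ single-block searches suffice, however many local constraints there are in total.

## 6 Lower bounds

We now show that the exponential factors in Theorem 2 cannot be removed. A *first-order oracle* returns, at any point of $\mathbb R^n$, the value of a concave objective and one supergradient of the oracle's choice. The proof hides one piece of the objective, in the manner of [18].

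**Theorem 3** *Let $k\ge1$, $q\ge2$, $n=kq$, $m=k-1$ and $\mathcal K=[0,1]^n$. There are $m$ linear constraints, satisfying the MFCQ at every feasible point, and a family of concave piecewise affine $9n$-Lipschitz objectives with first-order oracles, for which the following holds.*

*For all $\rho,\bar r>0$ there is $\eta_0>0$, with $1/\eta_0$ bounded by a polynomial in $n$, $\rho$ and $1/\bar r$, with this property. Suppose that a randomized algorithm makes at most $t$ oracle calls. Suppose also that, for each objective, it returns with probability at least $1/2$ a feasible point that is B-stationary or has gap below $\eta_0$. Then*

$$
t\ge\tfrac12(n/k)^k-1 .
$$

*The same holds with $\mathcal K=\mathbb R^n$ and the $2n$ bounds listed among the constraints.*

*Proof* Split the coordinates into blocks $b=0,\dots,m$ of size $q$, with sums $\sigma_b(x)$. Let $g_b=\sigma_b-\sigma_0$, and impose $g_b\le0$ for $b\ge1$. Let $x^\circ$ have entries $1/2$ in block $0$ and $1/4$ elsewhere. It satisfies all constraints and bounds with slack at least $1/4$, so the MFCQ holds everywhere.

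Put $\Pi_b(x)=g_b(x)_++\sum_{l\in b}(x_l)_-$ and $\Pi=\sum_b\Pi_b$. For each of the $q^k$ vectors $a\in\{0,1\}^n$ with exactly one $1$ per block, define

$$
U_0=\sigma_0-4\Pi,\qquad\lambda_a(x)=(4k-1)\sigma_0(x)-4a^Tx,\qquad U_a=\min\{U_0,\lambda_a\}.
$$

These functions are concave, piecewise affine and $9n$-Lipschitz. Let

$$
\Omega_a=\{x:\lambda_a(x)<U_0(x)\}=\{x:a^Tx-(k-\tfrac12)\sigma_0(x)>\Pi(x)\}.
$$

*The sets $\Omega_a$ are pairwise disjoint.* Any sum of distinct coordinates of $x$ in block $b$ is at most $\sigma_0(x)+\Pi_b(x)$. Let $a\ne a'$. Use this bound once in a block where they differ, and twice in every other block. This gives $(a+a')^Tx\le(2k-1)\sigma_0(x)+2\Pi(x)$, which excludes $x\in\Omega_a\cap\Omega_{a'}$.

*Every acceptable output lies in $\Omega_a$.* Let $x\notin\Omega_a$ be feasible. Then $U_a(x)=\sigma_0(x)$ and $\|x\|\le k\sigma_0(x)$. For $\tau\in(0,1]$, put $u=\tau a$ if $\sigma_0(x)\le\tau$, and $u=(1-\tau/\sigma_0(x))x$ otherwise. Since $\lambda_a(a)=-1$, in both cases $u$ is feasible and

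$$
U_a(u)\le U_a(x)-\tau,\qquad\|u-x\|\le2k\tau .
$$

Letting $\tau\downarrow0$ shows that $x$ is not B-stationary.

Next put $\theta=1/(36n^{3/2})$ and $u'=u+\theta\tau(x^\circ-u)$. Then $U_a(u')\le U_a(x)-3\tau/4$ and $\|u'-x\|\le3k\tau$. All constraints and bounds hold at $u'$ with slack at least $\theta\tau/4$. For $\tau=\min\{1,\ \bar r/(3k),\ \theta/(72\rho k^2)\}$ we obtain, in both formulations,

$$
\omega(x)\ge\theta\tau/4-9\rho k^2\tau^2\ge\theta\tau/8\triangleq\eta_0 .
$$

*Counting.* Outside $\Omega_a$, let the oracle for $U_a$ return the value of $U_0$ and a fixed supergradient of $U_0$. This is legitimate because $U_a\le U_0$, with equality at such points.

Fix the random choices of the algorithm and run it, for at most $t$ calls, with the answers for $U_0$. Its queries and its output meet at most $t+1$ of the disjoint sets $\Omega_a$. For every other $a$, the run on $U_a$ is identical and fails. Averaging over $a$ and the random choices gives $1/2\le(t+1)/q^k$. ∎

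On these instances, Theorem 2(ii) gives $M=\binom{2n+1+k}k\le(4e\,n/k)^k$. Take $L=1$ and use the approximations of Sect. 5.2 with exact unit steps. By Theorem 1(c) and Remark 2, AF 2 then reaches gap below $\eta_0$ in $(4e\,n/k)^k\operatorname{poly}(n)$ oracle calls. This matches Theorem 3 up to a factor $(4e)^k\operatorname{poly}(n)$.

For $\mathcal K=\mathbb R^n$, take $q=2$. There are then $5k$ functions in Assumption S, and at least $2^{k-1}-1$ calls are necessary. So the exponent in Theorem 2(iii) is optimal up to a constant factor.
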